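# Refuting Systems of Linear Inequalities by Resolution in Polynomial Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every unsatisfiable system of linear inequalities with rational coefficients has a refutation of polynomial bit size whose only rule is resolution, that is, the Fourier-Motzkin step. The refutation reuses lemmas and may resolve upon a variable many times. Consequently, the bound propagation algorithm of Korovin and Voronkov has polynomial runs on all inputs once it may keep lemmas and restart, given suitable choices of decisions and propagations. We also prove exponential lower bounds for all runs of the original algorithm, and for all refutations obeying Chernikov's redundancy rule.

## 1 Introduction

A whole family of methods for linear arithmetic rests on one inference: add positive multiples of two inequalities so that a variable cancels. The family includes Fourier-Motzkin elimination (see [15]), conflict resolution [9], GDPLL [11], the linear arithmetic of MCSAT [5], and the bound propagation algorithm BPA of Korovin and Voronkov [10], who call the inference *resolution*. Like SAT solvers, these methods leave many choices to heuristics. Their worst cases have been studied: Cheung [4] showed that BPA can take exponential time, and FMplex [12] reduces the doubly exponential cost of elimination to a single exponential.

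We ask what the *best* choices can achieve. In propositional logic they are limited by Haken's theorem [7]: some unsatisfiable formulas have no short resolution refutation. Our main result is that linear inequalities present no such obstacle. To our knowledge, no polynomial bound on the size of their resolution refutations was known.

The result may look like a restatement of Farkas's theorem. But that theorem adds inequalities in arbitrary proportions, whereas in resolution the cancelled variable dictates the proportion. It is easy to refute a system in $n$ variables in $O(n^2)$ *steps*: eliminate a variable, keep a minimal unsatisfiable subsystem, and repeat. We claim no novelty for this count; see Vinyals et al. [17] for a study of the same rule over 0-1 variables. The difficulty is that every round may double the length of the numbers. For equations, Edmonds [6] showed that this growth can be avoided by using one pivot row per variable. An inequality, however, can only cancel coefficients of the opposite sign. We work with the system as given, without adding slack variables or equations.

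Our proof exploits a phenomenon that BPA has to suppress: inference around a cycle can go on forever. We show that whenever signs block Gaussian elimination, some cycle makes a coefficient arbitrarily small. By resolving upon small coefficients we can add inequalities in any proportion, up to a small error. This lets us reach a system on which Gaussian elimination is not blocked, and then finish exactly.

| Kind of refutation | Size |
|---|---|
| unrestricted resolution | polynomial (Theorem 5.3) |
| BPA with lemma retention and restarts, best run | polynomial (Theorem 6.1) |
| resolution in any prescribed variable order | at most quasi-polynomial (Theorem 7.1) |
| BPA, best run | exponential on some systems (Theorem 7.2) |
| resolution with Chernikov's rule | exponential in the number of variables on some systems (Theorem 7.3) |

**Table 1.** Summary of results

Section 2 fixes terminology. Section 3 studies *cores*, the systems on which Gaussian elimination is blocked, and Section 4 uses them to simulate addition. The main theorem is proved in Section 5 and applied to BPA and SMT in Section 6. Section 7 treats restricted refutations, with two proofs deferred to the appendices.

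## 2 Preliminaries

A *literal* $l$ is a variable $x$ or its negation $-x$, and $\bar l=-l$. We identify an inequality $I\ge0$ with the term $I$, whose coefficients and constant are rational. We write $I[x]$ for the coefficient of $x$, put $I[-x]=-I[x]$, and say that $I$ *contains* $l$ if $I[l]>0$. For a set $W$ of variables, the *$W$-part* of $I$ is $I|_W=\sum_{x\in W}I[x]x$. For a family $B=(B_1,\dots,B_s)$ of inequalities and a vector $w$ of *multipliers*, we write $wB=\sum w_iB_i$.

**DEFINITION 2.1 (Resolution)** Let $I$ contain $x$ and $J$ contain $-x$. A *resolvent* of $I$ and $J$ upon $x$ is an inequality $\alpha I+\beta J$, with $\alpha,\beta>0$, in which $x$ does not occur. A *derivation* is a sequence of input inequalities and resolvents of earlier members. Any inequality may be rescaled by a positive rational. A *refutation* is a derivation of $-1\ge0$.

The *size* of a derivation is its total number of bits. Its *space* is the largest number of derived inequalities that must be retained at one time. □

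Every derived inequality is a combination of the inputs with a non-zero, non-negative vector of multipliers. We control sizes by three facts.

- **(F1)** Gaussian elimination produces only numbers of polynomial size [6]. A vertex of a non-empty rational polyhedron $\{y\ge0\mid My=b\}$ has polynomial size, and one can be found in polynomial time [15].
- **(F2)** Applying polynomially many linear maps of polynomial size in succession to a vector of polynomial size gives a vector of polynomial size. To see this, give each matrix a common denominator.
- **(F3)** A tree-shaped derivation with $t$ leaves, whose coefficients are $b$-bit integers, can be written with integers of at most $t(b+1)$ bits. Indeed, the bit length of a resolvent exceeds the sum of those of its premises by at most one.

**DEFINITION 2.2 (Circuit)** A family $A=(A_1,\dots,A_k)$ is a *circuit on $W$* if the linear dependencies among the $A_i|_W$ are exactly the multiples of one vector $y$ with positive entries. We call $yA$ the *sum* of the circuit. If $k=|W|+1$, the circuit is a *simplex on $W$*. □

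A proper subfamily of a circuit has linearly independent $W$-parts. Any inequality with zero $W$-part derived from a circuit equals its sum, up to a positive factor. By choosing a basis of the columns, we can regard a circuit on $W$ as a simplex on a subset of $W$, with the same sum. The $W$-parts of a simplex on $W$ *positively span*: every linear form in $W$ is a non-negative combination of them.

**LEMMA 2.3** Let $B$ have $s$ members, $w\ge0$ and $(wB)|_W=0$. In polynomial time one can write $w=\sum\mu_ic_i$, with at most $s$ terms, where $\mu_i>0$ and each $c_i\ge 0$ is the dependency vector of a subfamily that is a circuit on $W$. The size of $c_i$ is polynomial in the size of $B$ alone.

*Proof* If $w\ne0$, take a vertex $c$ of the polytope of vectors $c\ge0$ with $\sum_j c_j=1$, $(cB)|_W=0$ and support within that of $w$. Its support is a circuit. Subtract from $w$ the largest multiple of $c$ that keeps it non-negative, and repeat. The support shrinks each time. □

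**DEFINITION 2.4 (Gaussian Step, Core)** Suppose that exactly one member $P$ of a family contains the literal $l$. A *Gaussian step* replaces each member $I$ containing $\bar l$ by the resolvent $I+\lambda P$, and deletes $P$. A *core* on $V\neq\emptyset$ is a simplex on $V$ in which every literal on $V$ occurs in at least two members. □

A Gaussian step is a pivot step of ordinary Gaussian elimination. Hence any sequence of such steps has polynomial size by (F1).

**LEMMA 2.5** From a circuit on $W$ one can derive, in polynomial time, either its sum or a core on a subset of $W$ with the same sum.

*Proof* Regard the circuit as a simplex on $V\subseteq W$. A Gaussian step upon $x\in V$ gives a simplex on $V\setminus\{x\}$ with the same sum. Apply such steps as long as possible. If no variable remains, the only remaining member is the sum. Otherwise every remaining literal occurs at least once, by positive spanning, and none occurs exactly once. □

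## 3 Cores

In this section and the next we fix a core $A$ on $V$, with $n=|V|$. "Polynomial" refers to the size of $A$ and of any other stated input. We put $\|I\|=\max_{x\in V}|I[x]|$. Constants and variables outside $V$ count towards size but play no other role.

For $W\subseteq V$ with $|W|\le3$, let $E(W)$ be the result of eliminating $W$ from $A$ by the Fourier-Motzkin method. It has polynomially many members, each derived by a tree with at most eight leaves. Every non-negative combination of $A$ with zero $W$-part is a non-negative combination of $E(W)$. So the members of $E(W)$ positively span the linear forms in $V\setminus W$.

In particular, let $x\in W\subseteq V$ with $|W|\le4$. Then $E(W\setminus\{x\})$ contains, up to scaling, inequalities with $W$-parts $x$ and $-x$. Resolving with one of them removes $x$ from a given inequality without changing its other coefficients in $W$. We call this *clearing $x$ within $W$*.

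The next proof uses an implication graph of the kind familiar from 2-SAT [1].

**LEMMA 3.1 (Linking)** Some member of $A$ contains three literals on $V$. Moreover, for any two literals on distinct variables of $V$, an inequality containing both can be derived in polynomial time.

*Proof* Each variable occurs in at least four of the $n+1$ members, so $n\ge3$. There are at least $4n>2(n+1)$ occurrences of literals, which gives the first claim.

For literals $l,l'$ on distinct variables of $V$, say that an inequality *links* $l$ to $l'$ if it contains $\bar l$ and $l'$. Draw an arc $l\to l'$ if a member of $A$ does so. Note that $l\to l'$ implies $\bar l'\to\bar l$. We show that this graph is strongly connected. Let $T$ be a strongly connected component with no outgoing arcs. If a member contains $\bar l$ with $l\in T$, then all its other literals on $V$ belong to $T$.

Suppose that $T$ has no complementary pair. Then each such member contains exactly one literal of $\bar T$, so there are at least $2|T|$ such members. Their $V$-parts involve only $|T|$ variables and are therefore dependent. Hence they form all of $A$, and $|T|=n$. This gives $n+1\ge2n$, a contradiction.

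So the component $\bar T$ meets $T$, and $T=\bar T$. A member containing a literal of $T$ now has all its literals on $V$ in $T$. The dependency of $A$ restricts to a dependency among these members, so they form all of $A$. Thus $T$ contains every literal.

It remains to link $l_0$ to $l_k$, given a path $l_0,\dots,l_k$ of distinct literals whose ends are on distinct variables. Suppose that $l_{i-1},l_i,l_{i+1}$ are on three distinct variables, forming a set $W$. Within $W$, clear the variable of $l_{i+1}$ from the first link and the variable of $l_{i-1}$ from the second. The resolvent of the results upon the variable of $l_i$ links $l_{i-1}$ to $l_{i+1}$, so we can drop $l_i$ from the path.

When no such shortening is possible, either $k=1$ or the path alternates between two variables. In the latter case $k=3$, $l_2=\bar l_0$ and $l_3=\bar l_1$. The middle link then contains $\bar l_1=l_3$ and $l_2=\bar l_0$, as required.

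The whole derivation is a tree with $O(n)$ leaves, so (F3) applies. □

Fix a member $G$ containing three literals $\bar p,q,r$, and let $X\subseteq V$ be the set of their variables. After scaling,
$$G|_X=-p+aq+br,\qquad a,b>0.$$
Fix also derived inequalities $U$ and $Z$ with $U|_X=p$ and $Z|_X=-p$.

**DEFINITION 3.2 (Move)** Let $u,v$ be literals on $X$. A *move* from $u$ to $v$, with *factor* $\gamma>0$ and *offset* $\Delta$, is a fixed sequence of resolutions with derived inequalities that turns any $I$ with $I|_X=\delta u$, $\delta>0$, into $I+\delta\Delta$, whose $X$-part is $\delta\gamma v$. □

Moves compose, and their factors multiply, like gains along the loops of Shostak [16]. Offsets are non-negative combinations of $A$.

**LEMMA 3.3 (Contraction)** In polynomial time one can construct a move between any two literals on $X$, and a move from $p$ to $p$ with factor $\rho\le1/2$.

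*Proof* For $u,v$ on distinct variables, Lemma 3.1 and clearing give an inequality with $X$-part $-u+\gamma_{uv}v$, where $\gamma_{uv}>0$. Resolving with it is a move from $u$ to $v$ with factor $\gamma_{uv}$. The same inequality gives a move from $\bar v$ to $\bar u$ with factor $1/\gamma_{uv}$. Two such moves connect literals on the same variable.

From $G$ we derive inequalities with $X$-part $-p+\alpha q$ for three values of $\alpha$:

- clearing the variable of $r$ gives $\alpha=a$;
- clearing the variable of $q$ and then resolving with $-r+\gamma_{rq}q$ gives $\alpha=b\gamma_{rq}$;
- making only the latter resolution gives $\alpha=a+b\gamma_{rq}$.

The largest value is at least twice the smallest. So for one of them, $g=\alpha\gamma_{qp}$ lies outside the interval $(3/4,4/3)$.

We obtain a move from $p$ to $p$ with factor $g$, and a move from $\bar p$ to $\bar p$ with factor $1/g$. One of these has factor at most $3/4$. Move from $p$ to its literal, repeat it polynomially many times, and move back to $p$. Sizes are polynomial by (F2). □

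## 4 Adding Inequalities by Resolution

**EXAMPLE 4.1** Start from $x\ge0$ and resolve alternately with $-x+y+u\ge0$ and $x/2-y+v\ge0$. After $t$ rounds we have
$$2^{-t}x+(2-2^{1-t})(u+v)\ge0.$$
This is almost $2u+2v\ge0$, but it still contains $x$. If $w-2^{-t}x\ge0$ is also available, resolution upon $x$ gives almost $2u+2v+w\ge0$. In effect, we have added two inequalities with no variable in common. □

Every core has such a limit.

**LEMMA 4.2 (Seed)** In polynomial time one can compute a non-zero vector $\sigma\ge0$ and a term $R$ with the following properties, where $S=\sigma A$.

1. $S[p]=0$ and $R[p]=1$.
2. For every integer $t\ge0$, the inequality $S+\rho^tR$ can be derived in time polynomial in $t$ and the size of $A$.

*Proof* Let $\Delta$ be the offset of the contracting move, so that $\Delta|_X=(\rho-1)p$. Applying the move $t$ times to $U$ gives $U+(1+\rho+\dots+\rho^{t-1})\Delta$. Take $S=U+\Delta/(1-\rho)$ and $R=-\Delta/(1-\rho)$. □

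We call $S$ the *seed* of the core. We derive only its approximations, not $S$ itself.

**DEFINITION 4.3 (Tag)** An inequality $I$ is *tagged*, with *tag* $\delta$, if $I|_X=\delta p$ and $\delta>0$. □

Tagged inequalities can be added with an error proportional to their tags.

**LEMMA 4.4 (Addition)** There is a number $K$, computable from $A$ in polynomial time, with the following property. Let $I_1,\dots,I_h$ have tags $\delta_1,\dots,\delta_h$, let $\lambda_1,\dots,\lambda_h$ be positive rationals, and put $\tau=\sum\lambda_i\delta_i$. From the $I_i$ and $A$ one can derive in polynomial time a tagged inequality
$$\sum_i\lambda_iI_i+\tau H,\qquad \|H\|\le K.$$
The term $H$ depends only on $A$ and the numbers $\theta_i=\lambda_i\delta_i/\tau$, and its size is polynomial in theirs.

*Proof* Let $I$ and $J$ have tag 1. The resolvent $I+G$ has $X$-part $aq+br$. Move $J$ from $p$ to $\bar r$ and resolve the result with $I+G$, leaving the $X$-part $aq$. Move from $q$ to $p$ and rescale to tag 1. All multipliers are determined by $X$-parts, so the result is
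$$I\circ J=\alpha I+\beta J+C_0,$$
where $\alpha,\beta>0$ and $C_0$ do not depend on $I,J$.

It follows that $(U\circ I)\circ(J\circ U)=\alpha\beta(I+J)+C_1$ for a fixed $C_1$. Applying the contracting move and rescaling to tag 1 multiplies the coefficient of $I+J$ by $1/\rho$. After polynomially many applications we obtain an operation
$$I\oplus J=\kappa(I+J+C),\qquad\kappa\ge1,$$
whose result has tag 1. Here $\kappa$ and $C$ are fixed and of polynomial size.

Write $\theta_i=N_i/N$, where $N$ is the least common denominator, so that $\sum N_i=N$. Choose $d$ with $N\le2^d<2N$. Label the leaves of a complete binary tree of height $d$, from left to right, by $N_1$ copies of $I_1/\delta_1$, and so on up to $N_h$ copies of $I_h/\delta_h$, followed by $2^d-N$ copies of $U$. Apply $\oplus$ at each inner node.

A node of height $j$ carries $\kappa^j(\Sigma+c_jC)$, where $\Sigma$ is the sum of its leaves and
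$$c_0=0,\qquad c_j=2c_{j-1}+\kappa^{1-j}\le2^j-1.$$
All these labels have polynomial size. At each height, at most $h$ nodes have leaves from more than one block, and the others carry at most $h+1$ different labels. So $(2h+1)d$ applications of $\oplus$ suffice.

Multiplying the root by $\tau/(N\kappa^d)$ gives the required inequality, with
$$H=\big((2^d-N)U+c_dC\big)/N.$$
We can take $K=\|U\|+2\|C\|$. □

## 5 Polynomial Refutations

We keep the core $A$ and the set $X$, and put $Y=V\setminus X$ and $m=|Y|$. The main step is to isolate, approximately, each literal on $Y$.

**LEMMA 5.1** Let $l$ be a literal on $Y$ and $\varepsilon>0$ a rational. In polynomial time one can derive an inequality $U_l$ such that either

1. $U_l|_V=l$, in which case we call $U_l$ *exact*, or
2. $U_l$ is tagged and $\|U_l-l\|\le\varepsilon$.

*Proof* By positive spanning and (F1), we find a family $B$ of $s\le m$ members of $E(X)$ and a vector $y\ge0$ with $(yB)|_V=l$. All combinations of $B$ have zero $X$-part. Enumerate $Y$ as $z_1,\dots,z_m$, with the variable of $l$ last, and put $Y_k=\{z_1,\dots,z_k\}$. We first compute a plan that uses exact addition, and then follow it approximately by resolution.

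*The plan.* We maintain a decomposition
$$y=\sum_j\lambda_j\sigma_j+w,\qquad\lambda_j>0,\quad w\ge0,$$
in which each $S_j=\sigma_jB$ is the seed of some core derived from $B$. Initially there are no seeds and $w=y$.

A *pass* starts from $F_0=\sum\lambda_jS_j$ and $w_0=w$. For $k=0,\dots,m-1$ it maintains
$$F_k+w_kB=yB,\qquad F_k|_{Y_k}=0,\qquad 0\le w_k\le w. \tag{1}$$

At stage $k$ we have $(w_kB)|_{Y_k}=0$. Use Lemma 2.3 to write $w_k=\sum\mu_ic_i$ with circuits on $Y_k$, and put $C_i=c_iB$. Apply Lemma 2.5 to each of these circuits.

Suppose that one of them yields a core. Lemma 4.2, applied to that core, gives a seed $\sigma B$, where $\sigma\ge0$ is non-zero and has support within that of $w$. Transfer the largest possible multiple of $\sigma$ from $w$ to the seeds, and start a new pass. The support of $w$ shrinks, so this happens at most $s$ times.

Otherwise every $C_i$ can be derived in polynomial time. If $k=m-1$, the pass ends. If not, let $z=z_{k+1}$. When $F_k[z]=0$ we put $F_{k+1}=F_k$ and $w_{k+1}=w_k$.

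When $F_k[z]\ne0$, note that $F_k[z]+\sum\mu_iC_i[z]=0$ by (1). So there are numbers $0\le\nu_i\le\mu_i$, non-zero only if $C_i[z]$ and $F_k[z]$ have opposite signs, with $F_k[z]+\sum\nu_iC_i[z]=0$. Choose them greedily, so that at most one differs from both $0$ and $\mu_i$. Put
$$F_{k+1}=F_k+\sum\nu_iC_i,\qquad w_{k+1}=w_k-\sum\nu_ic_i .$$
This preserves (1). For the indices with $\nu_i>0$ define
$$\theta_i=-\frac{\nu_iC_i[z]}{F_k[z]},\qquad \pi_i(I)=I-\frac{I[z]}{C_i[z]}\,C_i .$$
The $\theta_i$ are positive and add up to 1, and
$$F_{k+1}=\sum\theta_i\,\pi_i(F_k). \tag{2}$$

Each $c_i$ and each seed is computed from a subfamily of $B$ alone, so a single polynomial bounds all their sizes. The quantities $\lambda_j,w,w_k,\mu_i,\nu_i,F_k$ are obtained from $y$ by polynomially many linear maps, whose entries come from $B$, the $c_i$ and the seeds. They have polynomial size by (F2), and hence so do the $\theta_i$. Thus the plan takes polynomial time.

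At the end of the last pass, $F_{m-1}[l]+\sum\mu_iC_i[l]=1$. If some $C_i$ of this stage contains $l$, then $C_i/C_i[l]$ is exact and we are done. Otherwise $F_{m-1}|_V=fl$ with $f\ge1$. There is then at least one seed, since $F_0=0$ would imply $F_{m-1}=0$.

*The derivation.* Let $p_j,\rho_j,R_j$ be the data of Lemma 4.2 for the seed $S_j$. The literal $p_j$ is on $Y$. Lemma 3.1 for the original core $A$, followed by clearing within $X$ together with the variable of $p_j$, gives a tagged inequality $T_j$ with $T_j[p_j]=-1$. Resolving it with $S_j+\rho_j^tR_j$ gives the tagged inequality
$$S_j+\rho_j^t(R_j+T_j).$$
Add these inequalities with weights $\lambda_j$ by Lemma 4.4, and call the result $\tilde F_0$.

Let $M\ge1$ be a number of polynomial size that bounds $(1+K)\sum\lambda_j\|R_j+T_j\|$ and all the numbers $1+K+\|C_i\|/|C_i[z]|$ for the maps $\pi_i$ of the last pass. It does not depend on $t$. Choose a polynomially bounded $t$ such that $M^m2^{-t}$ is smaller than $\varepsilon$ and than every non-zero $|F_k[z_{k+1}]|$. We derive tagged inequalities $\tilde F_k$ with
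$$e_k:=\|\tilde F_k-F_k\|\le M^{k+1}2^{-t}.$$

For $k=0$ this follows from Lemma 4.4. Given $\tilde F_k$ with $k<m-1$, let $z=z_{k+1}$. If $F_k[z]=0$, put $\tilde F_{k+1}=\tilde F_k$.

Otherwise $\tilde F_k[z]$ has the sign of $F_k[z]$, so each $\pi_i(\tilde F_k)$ is a resolvent of $\tilde F_k$ and $C_i$. These resolvents all have the same tag $\tilde F_k[p]\le e_k$. Adding them with weights $\theta_i$ gives
$$\tilde F_{k+1}=\sum\theta_i\,\pi_i(\tilde F_k)+\tilde F_k[p]\,H. \tag{3}$$
Comparing (2) with (3), we get $e_{k+1}\le Me_k$.

Because the tags are equal, $H$ depends only on $A$ and the $\theta_i$ of the plan. So (3) applies to $\tilde F_k$ a linear map of polynomial size that does not depend on $\tilde F_k$. By (F2), all the $\tilde F_k$ have polynomial size. Finally, take $U_l=\tilde F_{m-1}/f$. □

**THEOREM 5.2 (Circuits)** Given a circuit with $k$ members, a derivation of its sum can be constructed in polynomial time. The derivation has polynomial size and space $O(k)$.

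*Proof* By Lemma 2.5 we may assume that the circuit is a core $A$ on $V$. We must derive an inequality with zero $V$-part. If $Y=\emptyset$, resolve $U$ with $Z$. Otherwise put
$$\eta=\frac1{2m},\qquad\varepsilon=\frac{\eta}{2(m+1)(1+K)(1+\|Z\|)},$$
and derive $U_l$ for all literals $l$ on $Y$.

If $U_z$ and $U_{-z}$ are both exact for some $z$, their resolvent is as required. Otherwise, after exchanging the names of $z$ and $-z$ where necessary, every $U_{-z}$ is tagged.

Add the $U_{-z}$ with weights 1 by Lemma 4.4, and remove the tag by resolving with $Z$. Call the result $Q$. If $U_z$ is exact, put $P_z=U_z$. Otherwise obtain $P_z$ in the same way as $Q$, from $U_z$ with weight 1 and all the $U_{-z'}$ with weight $\eta$.

In each addition the weights total at most $m+1$ and the tags are at most $\varepsilon$. The result is therefore within $(m+1)(1+K)\varepsilon$ of the corresponding combination of literals. This number also bounds its tag. After removal of the tag, the $X$-part is zero and
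$$\Big\|Q+\sum_{z\in Y}z\Big\|\le\frac\eta2,\qquad
\Big\|P_z-z+\eta\sum_{z'\in Y}z'\Big\|\le\frac\eta2\quad\text{if $U_z$ is not exact.}$$
Consequently, considering only the coefficients on $Y$:

1. all coefficients of $Q$ are negative;
2. $P_z[z']\le0$ whenever $z'\ne z$;
3. the coefficients of each $P_z$ have a positive sum.

By these properties $P_z$ is the only member containing $z$, so a Gaussian step upon $z$ applies. It adds non-negative multiples of $P_z$ to the other members, and thus preserves properties 1–3 for the remaining variables. After $m$ Gaussian steps, $Q$ has zero $V$-part. These steps have polynomial size by (F1).

For the space bound, members of the sets $E(W)$ are derived only when needed, and the moves use a constant number of stored inequalities. Gaussian steps, linking, one stage of Lemma 5.1, and an addition carried out level by level each retain $O(k)$ inequalities. These procedures are nested to constant depth. Besides them we store only the core, $B$, the approximate seeds, the $U_l$, the $P_z$ and $Q$. □

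**THEOREM 5.3 (Polynomial Refutations)** Every unsatisfiable system of linear inequalities with rational coefficients in $n$ variables has a resolution refutation of polynomial size and space $O(n)$. Such a refutation can be constructed in polynomial time.

*Proof* Let $\mathcal L$ be the system. By Farkas's theorem [15], there is $y\ge0$ such that $y\mathcal L$ is the constant $-1$. Find a vertex of the polyhedron of such $y$. The terms in its support are linearly independent, so they form a circuit with at most $n+1$ members and sum $-1$. Apply Theorem 5.2. □

## 6 Bound Propagation with Lemma Retention

We recall BPA from [10]. It keeps a stack of *bounds*, which are inequalities in one variable, and uses the following rules.

- *Decide* pushes two decision bounds fixing the value of a variable, consistently with the stack.
- *Bound Propagation* resolves all but one of the literals of an inequality of $\mathcal L$ with bounds on the stack, and pushes the result. The depth of propagation is limited by a parameter $D$.
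- *Conflicting Bound* applies when resolving all literals in this way gives $-1\ge0$.

Unfolding a propagation down to the decisions expresses its conclusion as $I$ plus a positive combination of decision bounds. Here $I$, the *collapsing inequality*, is a positive combination of the members of $\mathcal L$ that were used [10, Theorem 3.4]. Decide stores at most two collapsing inequalities with its variable. Conflicting Bound stores one as the *conflicting inequality*.

A *backjump* to a decision variable $x$ does one of two things. It may store the conflicting inequality with $x$, replacing any earlier one of the same sign, and change the value of $x$. Or it may resolve the conflicting inequality with the opposite inequality stored with $x$, discard both, and continue with the resolvent as the conflicting inequality. The system is reported unsatisfiable when the conflicting inequality is $-1\ge0$.

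BPA never changes $\mathcal L$. Let BPA⁺ be its extension by three standard rules. *Learn* adds the conflicting inequality to $\mathcal L$. *Forget* removes a learned inequality. *Restart* empties the stack and discards the conflict.

**THEOREM 6.1** Let $D\ge1$. Given a system in $n$ variables, one can construct in polynomial time a run of BPA⁺ that finds a solution or reports unsatisfiability. The run holds $O(n)$ learned inequalities at any time.

*Proof* If the system is satisfiable, compute a solution and decide its values. Otherwise follow the refutation of Theorem 5.3 one step at a time, in the manner of [2].

Let $R$ be a resolvent of $I$ and $J$ upon $x$. We may assume that $R$ is not trivially true. Decide all variables of $I$ and $J$ other than $x$ so that $R$ is violated; at most one value need be non-zero. Propagate a bound on $x$ from $I$. Then Conflicting Bound applies to $J$, and the collapsing inequality is $R$.

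If $R$ is $-1\ge0$ we are done. Otherwise learn $R$, restart, and forget the inequalities that are no longer needed. □

This theorem concerns the power of the calculus and is not a new algorithm for linear programming. The decisions are chosen with the help of such an algorithm. The run also uses the freedom, present in [10], to postpone propagations and conflicts.

Our second application concerns SMT. Consider propositional resolution on clauses whose literals are non-trivial linear inequalities, strict or not. Allow new atoms, and allow arbitrary valid clauses as *theory lemmas*, as in [14].

**COROLLARY 6.2** Restricting theory lemmas to the form $\neg I\vee\neg J\vee R$, where $R$ is a resolvent of $I$ and $J$, increases the size of refutations at most polynomially. Here $R$ is strict if a premise is, and is omitted if it is trivially false.

*Proof* Let $\neg I_1\vee\dots\vee\neg I_k$ be valid. By Motzkin's transposition theorem [15], some non-negative combination of the $I_i$ is a negative constant, or is zero and involves a strict inequality. By Lemma 2.3, the sum of some circuit has the same property.

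Derive this sum by Theorem 5.2. The derivation uses every member of the circuit, so its conclusion is trivially false. Resolving the clauses of its steps in reverse order yields a subclause of the given lemma. □

## 7 Restricted Refutations

Our refutations resolve upon variables repeatedly, reuse lemmas, and contain inequalities that elimination procedures would discard as redundant. We consider these three features in turn.

A derivation is *ordered* by $x_1,\dots,x_n$ if the premises of every resolution upon $x_i$ are free of $x_1,\dots,x_{i-1}$.

**THEOREM 7.1 (Fixed Order)** Every unsatisfiable system in $n\ge2$ variables with $b$-bit integer coefficients has, for every order of the variables, an ordered refutation of size $n^{O(\log n)}b$.

*Proof* As in Theorem 5.3, it suffices to derive the sum of a circuit. We do this recursively for a circuit on an interval $W$ of the order, whose members are free of all earlier variables. If $|W|=1$, at most one resolution is needed.

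Otherwise split $W$ into consecutive halves $W_1,W_2$. By Lemma 2.3, the sum is a positive combination of the sums of at most $n+1$ circuits on $W_1$. Derive these recursively. By Cramer's rule they can be rescaled to integers of $O(n(b+\log n))$ bits. By Lemma 2.3 again, some of them form a circuit on $W_2$. Its sum has zero $W$-part, so it is the required sum. Derive it recursively.

The recursion has depth $\lceil\log_2n\rceil$. Each level multiplies the number of calls by at most $n+2$, and the bit length by a polynomial in $n$. □

So fixing the order costs at most a quasi-polynomial. Giving up either of the other two features has an exponential cost.

**THEOREM 7.2 (No Lemma Retention)** For infinitely many $n$ there is an unsatisfiable system of $n$ inequalities in $n$ variables, each with four variables and with coefficients in $\{-1,3\}$, on which every run of BPA reporting unsatisfiability has $2^{\Omega(n)}$ transitions. This holds for every $D$, and even if Restart is allowed. □

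See Appendix A for the proof.

After $j$ variables have been eliminated, Chernikov's rule [3] discards all combinations of more than $j+1$ input inequalities. We use a more permissive version that needs no order. A derivation *obeys Chernikov's rule* if each of its inequalities with $k$ non-zero multipliers lacks at least $k-1$ variables of the system.

**THEOREM 7.3 (No Redundant Lemmas)** For every $d\ge2$ there is an unsatisfiable system of $2d$ inequalities in $2d-1$ variables, of size polynomial in $d$, such that every refutation obeying Chernikov's rule contains at least $2^d$ inequalities. □

See Appendix B for the proof.

## 8 Conclusions

Resolution on linear inequalities is polynomially bounded, even when every bit is counted. For bound propagation, keeping a linear number of lemmas across restarts makes the difference between exponential and polynomial best runs. Chernikov's rule, which is meant to speed up elimination, can remove all short refutations.

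We leave open whether polynomial size can be achieved with a fixed variable order, or by runs that must propagate and report conflicts eagerly.

## References

1. B. Aspvall, M. F. Plass, and R. E. Tarjan. A linear-time algorithm for testing the truth of certain quantified Boolean formulas. *Inf. Process. Lett.*, 8(3):121–123, 1979.
2. P. Beame, H. Kautz, and A. Sabharwal. Towards understanding and harnessing the potential of clause learning. *J. Artif. Intell. Res.*, 22:319–351, 2004.
3. S. N. Chernikov. The convolution of finite systems of linear inequalities. *USSR Comput. Math. Math. Phys.*, 5(1):1–24, 1965.
4. K. K. H. Cheung. Bound propagation for linear inequalities revisited. Optimization Online, 2020.
5. L. de Moura and D. Jovanović. A model-constructing satisfiability calculus. In *VMCAI*, volume 7737 of *LNCS*, pages 1–12. Springer, 2013.
6. J. Edmonds. Systems of distinct representatives and linear algebra. *J. Res. Nat. Bur. Standards*, 71B:241–245, 1967.
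7. A. Haken. The intractability of resolution. *Theor. Comput. Sci.*, 39:297–308, 1985.
8. S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bull. Amer. Math. Soc.*, 43(4):439–561, 2006.
9. K. Korovin, N. Tsiskaridze, and A. Voronkov. Conflict resolution. In *CP*, volume 5732 of *LNCS*, pages 509–523. Springer, 2009.
10. K. Korovin and A. Voronkov. Solving systems of linear inequalities by bound propagation. In *CADE*, volume 6803 of *LNCS*, pages 369–383. Springer, 2011.
11. K. L. McMillan, A. Kuehlmann, and M. Sagiv. Generalizing DPLL to richer logics. In *CAV*, volume 5643 of *LNCS*, pages 462–476. Springer, 2009.
12. J. Nalbach, V. Promies, E. Ábrahám, and P. Kobialka. FMplex: a novel method for solving linear real arithmetic problems. arXiv:2310.00995, 2023.
13. P. Pudlák and R. Impagliazzo. A lower bound for DLL algorithms for k-SAT. In *SODA*, 2000.
14. R. Robere, A. Kolokolova, and V. Ganesh. The proof complexity of SMT solvers. In *CAV*. Springer, 2018.
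15. A. Schrijver. *Theory of Linear and Integer Programming*. John Wiley and Sons, 1998.
16. R. Shostak. Deciding linear inequalities by computing loop residues. *J. ACM*, 28(4):769–779, 1981.
17. M. Vinyals, J. Elffers, J. Giráldez-Cru, S. Gocht, and J. Nordström. In between resolution and cutting planes: a study of proof systems for pseudo-Boolean SAT solving. In *SAT*. Springer, 2018.

## A Proof of Theorem 7.2

For a set $T$ of vertices of a graph, let $\partial T$ be the set of its neighbours outside $T$. For some $0<c\le1$ there are connected 3-regular graphs with arbitrarily many vertices $n$ such that $|\partial T|\ge c|T|$ whenever $|T|\le n/2$ [8]. Take such a graph with $n$ large, and put $\beta=cn/8$. Use its vertices as variables, with the inequalities
$$E_v=3v-\sum_{u\sim v}u-1\ge0 .$$
Their sum is $-n\ge0$, so the system is unsatisfiable.

*The tree of a run.* A backjump that resolves two inequalities discards both. So a run reporting unsatisfiability yields a tree-shaped resolution derivation of $-1\ge0$ whose leaves are collapsing inequalities. Each transition creates at most two leaves. We show that there are at least $2^{\beta-2}$ leaves, by a counting argument in the style of [13].

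*Heads.* Every inequality $I$ of the tree has the form $\sum y_vE_v$ with $y\ge0$ and $y\ne0$. We have $I[u]=3y_u-\sum_{v\sim u}y_v$, and these coefficients add up to zero. Call $I$ *Horn* if at most one of them is positive. A non-trivial Horn inequality then has exactly one positive coefficient, and we call its variable the *head*. A head $h$ satisfies $y_h>0$.

**(a)** *A collapsing inequality $I$ is Horn. If $I$ is non-trivial, it mentions every variable whose decision bounds are used in its propagation. If $I$ is trivial, there is at most one such variable.*

Unfold the propagation into a tree. Each $E_v$ has exactly one positive coefficient. By induction, a derivation of a lower bound has only lower bounds at its leaves, and a derivation of an upper bound or of $-1\ge0$ has exactly one upper bound at its leaves.

Now $I$ is the conclusion minus a positive combination of the leaves. Exactly one term of this expression contributes positively to a variable, say to $h$. All other leaf variables therefore have negative coefficients in $I$. If $I$ is non-trivial, its head is $h$. This proves (a).

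**(b)** *Let $I$ be a resolvent upon $x$ of Horn inequalities $I_1$ and $I_2$ of the tree, with heads $x$ and $h$. Then $I$ is Horn, and mentions every variable of the premises except $x$ and possibly $h$. If $I$ is non-trivial, its head is $h$.*

This holds because all other variables have non-positive coefficients in both premises. In particular, the whole tree is Horn.

*Large sets.* Call a set $K$ of vertices *large* if it is connected and $|K|>n/2$.

**(c)** *If $K$ is large, $|\partial K|<\beta$ and $x\in K$, then $K\setminus\{x\}$ has a large component $K'$. It satisfies $x\in\partial K'\subseteq\partial K\cup\{x\}$.*

There are at most three components, and each satisfies the condition on boundaries. The largest has at least $(n-2)/6$ vertices. If it were not large, expansion would give $c(n-2)/6\le\beta+1$, which is false for large $n$.

**(d)** *Let $K$ be large. If a propagation uses $E_v$ for every $v\in K$, and uses no decision bound on a variable of $K$, then $|\partial K|\ge\beta$.*

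Every $v\in K$ receives a derived bound in this propagation. List the inferences so that premises come first, and order $K$ by the first inference giving a bound on each vertex. Let $E_{f(v)}$ be the inequality used in that inference for $v$. All other variables of $E_{f(v)}$ that lie in $K$ precede $v$. Hence $f$ is injective.

Let $Q$ consist of the first $t=\lfloor n/2\rfloor$ vertices of $K$. Put $T=f(Q)\cap K$ and $b=|\partial K|$. Since $f(Q)\subseteq K\cup\partial K$, we have $t-b\le|T|\le t$. Moreover, $T\cup\partial T\subseteq Q\cup\partial K$. Expansion gives $(1+c)(t-b)\le t+b$, and so $b\ge ct/(2+c)\ge\beta$. This proves (d).

*Counting leaves.* We prove the following by induction on the tree. *If $I$ is non-trivial, $K$ is a large set containing no variable of $I$, and the head $h$ of $I$ lies in $\partial K$, then the subtree of $I$ has at least $2^{\beta-|\partial K|}$ leaves.*

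We may assume $|\partial K|<\beta$. For $u\in K$, the multiplier $y_u$ is the average of the multipliers of its neighbours. Since $y_h>0$ and $K$ is connected, $y$ is positive on $K$. By (a) and (d), $I$ is not a leaf. Let $I_1,I_2,x$ be as in (b).

- If $x\notin K$, apply the induction hypothesis to $I_2$ and $K$.
- If $x\in K$, take $K'$ from (c). The induction hypothesis applies to $I_1$ and $K'$. If $h\notin\partial K'$, then $|\partial K'|\le|\partial K|$ and this suffices. If $h\in\partial K'$, it also applies to $I_2$ and $K'$, and each subtree has at least $2^{\beta-|\partial K|-1}$ leaves.

Finally, consider the root. It is trivial, so by the same averaging argument all its multipliers are positive. If it were a leaf, then (a), and (c) applied to the set of all vertices, would give a set $K$ with $|\partial K|\le1$ contradicting (d).

So the root has two premises. By (b), their only variables are their heads $x$ and $h$. Applying (c) at most twice gives a large set $K$ avoiding both, with $\emptyset\ne\partial K\subseteq\{x,h\}$. The inductive statement applies to one of the premises and gives at least $2^{\beta-2}$ leaves. □

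## B Proof of Theorem 7.3

Put $n=2d-1$. Denote the multipliers of the $2d$ inequalities by $y=(u_1,v_1,\dots,u_d,v_d)$, and identify each inequality with its multiplier. All constants will be $-1$. We specify the system by linear forms $\varphi_x(y)$, where $\varphi_x(y)$ is the coefficient of the variable $x$ in the combination with multipliers $y$.

*The system.* Define
$$\psi_i=u_i+v_i-u_d-v_d\quad(1\le i<d),\qquad\psi_{d-1+i}=u_i-v_i\quad(1\le i\le d).$$
A set of inequalities is *regular of level $j$* if it contains both $u_i$ and $v_i$ for $i\le j$, and exactly one of them for $i>j$. Let $B$ be regular and $k=|B|-1=d+j-1$. The solutions of $\psi_1=\dots=\psi_k=0$ supported in $B$ are the multiples of one vector that is positive on $B$. Thus the maximal minors of these forms on $B$ are non-zero integers, and the property persists as long as their signs do.

For $t=1,\dots,n$ put
$$\varphi_{x_t}=\sum_{i=1}^n(t\varepsilon)^{i-1}\psi_i .$$
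Take any $k$ of these forms. Multiplying by the inverse of a Vandermonde matrix shows that their span has a basis $\psi_i+\varepsilon^{k-i+1}\chi_i$ for $1\le i\le k$, where the coefficients of $\chi_i$ are at most $2^{\mathrm{poly}(n)}$ in absolute value. So for a suitable $\varepsilon=2^{-\mathrm{poly}(n)}$:

**(i)** Every regular set $B$ is a circuit on every set of $|B|-1$ variables.

In particular, the system is unsatisfiable. Property (i) depends only on the signs of non-zero minors of a matrix of polynomial size. It therefore survives all perturbations of the entries below some $2^{-\mathrm{poly}(n)}$. We choose a perturbation with two further properties.

**(ii)** Every square submatrix of the coefficient matrix is non-singular.

For a set $B$ of inequalities and a set $S$ of $|B|-1$ variables, let $y(B,S)$ be the vector of signed maximal minors of the corresponding submatrix. It is supported in $B$ and cancels all variables of $S$.

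**(iii)** If $y_1=y(B_1,S_1)$ and $y_2=y(B_2,S_2)$ are not proportional, and $x,x'\notin S_1\cup S_2$ are distinct, then
$$\varphi_x(y_1)\varphi_{x'}(y_2)-\varphi_{x'}(y_1)\varphi_x(y_2)\ne0 .$$

The vectors $y_1,y_2$ do not depend on the columns $x,x'$. So this expression, as a polynomial in the entries, vanishes identically only if $y_1,y_2$ are proportional for all matrices, and then (iii) requires nothing. Thus (ii) and (iii) hold outside the zeros of $2^{O(n)}$ non-zero polynomials of degree $O(n)$. Their product cannot vanish on a grid having more values per entry than its degree. Hence a suitable perturbation of polynomial size exists.

*The lower bound.* Consider a refutation obeying Chernikov's rule, and call the support of the multipliers of an inequality its *support*. By (ii), an inequality with support $B$ lacks at most $|B|-1$ variables. So it lacks a set $S$ of exactly $|B|-1$ variables, and its multipliers are proportional to $y(B,S)$. In particular, the support of $-1\ge0$ is the whole system, which is regular of level $d$.

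We claim that if a regular set $B$ of level $j\ge1$ occurs as a support, then so do $B\setminus\{u_j\}$ and $B\setminus\{v_j\}$. It follows that all $2^d$ regular sets of level 0 occur, which proves the theorem.

Take the first inequality with support $B$, and let $S$ be the set of variables it lacks. It is a resolvent upon some $x\in S$. The multipliers $y_1,y_2$ of its premises are not proportional, and their supports are proper subsets of $B$.

If a variable $x'\in S\setminus\{x\}$ occurred in one premise, it would occur in both and cancel together with $x$, contradicting (iii). So $y_1$ and $y_2$ lie in the cone of non-negative vectors that are supported in $B$ and cancel $S\setminus\{x\}$.

By (ii) this cone is two-dimensional. It contains a vector with support $B$, so its non-zero vectors of smaller support lie on its two extreme rays. By (i), these rays have supports $B\setminus\{u_j\}$ and $B\setminus\{v_j\}$. Since $y_1$ and $y_2$ are not proportional, one lies on each ray. This proves the claim. □
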